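\documentclass{article}

\usepackage{amsmath}

\newcommand{\xb}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Replicator dynamics with mutations: global existence and the
stationary offer in the Ultimatum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short proofs are given of two results of Ruijgrok and Ruijgrok on the
replicator equation with a diffusive mutation term. For a bounded payoff
function on a compact Lipschitz domain, one contraction yields a unique
global mild solution, which remains a probability density. For the Ultimatum
Game, where the evidence was numerical, we prove that stationary solutions
exist and that the average offer in each of them is asymptotic to
$C\sigma^{2/9}$ as the mutation rate $\sigma$ tends to zero, with an explicit
constant $C\approx 1.649$. Uniqueness and stability of the stationary
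solution are not proved.
\end{abstract}

\section{Introduction}

The replicator equation of Taylor \& Jonker \cite{TJ} describes a population
in which strategies spread according to their success in a game. For finitely
many strategies its theory is presented in the monograph by Hofbauer \&
Sigmund \cite{HS}, and for a continuum of strategies in the paper by Oechssler
\& Riedel \cite{OR}. Ruijgrok \& Ruijgrok \cite{RR} (see also \cite{RR2})
added small, unbiased mutations to the continuous model, which turns it into a
nonlocal reaction-diffusion equation.

The paper \cite{RR} has no numbered theorems. Its general result is that, for
a bounded payoff function, the solution exists for all times and remains a
probability density. The result announced in its abstract is that in the
Ultimatum Game a small mutation rate already sustains a sizeable average
offer. In this paper we prove both. We do not return to the $2\times 2$ games
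of \cite{RR}, which in the absence of mutation were reduced to a scalar
differential equation by Karev \cite{KA}.

In section 2 we treat the general equation, for a bounded payoff function on a
compact Lipschitz domain. The argument in \cite{RR} bounds the reaction term
and then appeals to comparison and positivity theorems for parabolic equations
(Pao \cite{PAO}). We write the solution as a weighted average of probability
densities. Existence for all times, positivity and normalisation then follow
in one step, without a local existence theorem, a continuation argument or a
comparison theorem. So does the uniform bound conjectured in \cite{RR}. The
solution is a mild one. On a box or a smooth domain it is classical under a
H\"older condition, which all games in \cite{RR} satisfy and which cannot
simply be omitted. The ingredients are not new. Lipschitz estimates and Picard
iteration are used for related equations in \cite{OR} and by Ca\~nizo et al.\
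\cite{CCC}. The splitting into a gain term and a constant loss rate is that of
Wild \cite{WI} in kinetic theory, and similar shifts occur in Ambrosio et al.\
\cite{AF} and Fassoni \cite{FA}.

Section 3 is about the Ultimatum Game. That noise can keep a population away
from the subgame-perfect solution was found by Gale, Binmore \& Samuelson
\cite{GBS}, and in other models by Seymour \cite{SE} and Rand et al.\
\cite{RA}. Versions with local mutations are studied by Akdeniz \& van Veelen
\cite{AV}. In \cite{RR} the stationary problem is solved numerically, as a
system of seven differential equations with four shooting parameters. The
average offer at mutation rate $\sigma$ is fitted by $1.64\,\sigma^{0.23}$,
and the calculation of the exponent is left as a problem. We know of no earlier
proof of such a law. We show that stationary solutions exist, and that as
$\sigma\to0$ all of them have an average offer asymptotic to $C\sigma^{2/9}$,
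with $C\approx1.649$. The proof uses elementary inequalities and one linear
limit equation. It regards stationary distributions as ground states, as has
been customary since Kimura \cite{KI}. The Airy function and the length scale
$\sigma^{1/3}$ already appear in the treatment of $2\times2$ games in
\cite{RR}.

The computations in \cite{RR} also indicate that the stationary solution is
unique and attracts all other solutions. We do not prove this. In section 4 we
compare our result with the numerical one and list what remains open.

\section{The continuous equation}

Let the strategy space $D\subset R^n$ be the closure of a bounded Lipschitz
domain, let the payoff function $M(s,s')$ be bounded and measurable, and let
$\sigma>0$. For $p\in L^1(D)$ put
\begin{equation*}
\Pi(s,p)=\int_D M(s,s')p(s')\dd s',\qquad
\overline{\Pi}(p)=\int_D\Pi(s,p)p(s)\dd s .
\end{equation*}
The equation of \cite{RR} is
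\begin{equation}
\frac{\partial P}{\partial t}=(\Pi(s,P)-\overline{\Pi}(P))P+\sigma\Delta P,
\qquad \mathbf{n}\cdot\nabla P|_{\partial D}=0,  \label{rep}
\end{equation}
and the initial value $P_0$ is a probability density.

Let $S_t=e^{\sigma t\Delta}$ be the heat semigroup with reflecting boundary.
It is strongly continuous on $L^1(D)$, it preserves integrals and constants,
and for $t>0$ it has a bounded nonnegative kernel \cite{DA}. Choose
$K>2\sup|M|$ and define
\begin{equation*}
N(p)=(K+\Pi(\cdot,p)-\overline{\Pi}(p))\,p .
\end{equation*}
The right-hand side of Eq.(\ref{rep}) is $(\sigma\Delta-K)P+N(P)$, so every
classical solution satisfies Duhamel's formula
\begin{equation}
P(t)=e^{-Kt}S_tP_0+\int_0^te^{-K(t-\tau)}S_{t-\tau}N(P(\tau))\dd\tau .
\label{duh}
\end{equation}
As usual, a continuous path in $L^1(D)$ which satisfies Eq.(\ref{duh}) is
called a mild solution.

\subsection{Existence for all times}

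We will show the following.

\medskip\noindent
\textit{Eq.(\ref{rep}) has exactly one mild solution. It exists for all
$t\ge0$, it is a probability density at all times, and
\begin{equation}
P(s,t)\le e^{K}\max(\|P_0\|_\infty,\,C_1),  \label{unif}
\end{equation}
where $C_1$ is the supremum of the kernel of $S_1$.}
\medskip

For a probability density $p$ we have $|\Pi-\overline{\Pi}|\le K$, so that
\begin{equation}
0\le N(p)\le 2Kp\qquad\text{and}\qquad\int_DN(p)\dd s=K .  \label{N}
\end{equation}
Thus $N(p)/K$ is again a probability density. Because
$e^{-Kt}+\int_0^tKe^{-K(t-\tau)}\dd\tau=1$, the right-hand side of
Eq.(\ref{duh}) maps the set of continuous paths of probability densities on
$[0,\infty)$ into itself.

The map $N$ is a sum of bounded linear, quadratic and cubic terms on $L^1(D)$,
so it is Lipschitz on every ball. Let $c$ be its Lipschitz constant on the
unit ball. Our set of paths is complete for the distance
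$\sup_te^{-2ct}\|P(t)-\widetilde P(t)\|_1$, and since
$c\int_0^te^{2c\tau}\dd\tau\le\frac12e^{2ct}$, the right-hand side of
Eq.(\ref{duh}) at least halves this distance. Its fixed point is the required
solution. Any two mild solutions on a compact time interval, whatever their
sign or mass, lie in a common ball, and the same estimate shows that they
coincide.

By Eq.(\ref{N}), the iteration preserves the inequality
$P(t)\le e^{Kt}S_tP_0$, which holds for the starting path $S_tP_0$ and hence
for the solution. This gives Eq.(\ref{unif}) for $t\le1$. For $t>1$ we restart
at time $t-1$ and find $P(t)\le e^KS_1P(t-1)\le e^KC_1$.

\subsection{Classical solutions}

\textit{Suppose in addition that $D$ is a box or has a smooth boundary, and
that
\begin{equation}
\|\Pi(\cdot,p)\|_{C^\alpha(D)}\le \mathrm{const}\,\|p\|_\infty  \label{hol}
\end{equation}
for some $\alpha\in(0,1)$ and all bounded $p$. Then for $t>0$ the solution is
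twice continuously differentiable in $s$ and once in $t$, and it satisfies
Eq.(\ref{rep}) pointwise.}
\medskip

We use the regularity theory of the linear equation $u_t=\sigma\Delta u+f$
with reflecting boundary (\cite{LU}, chapter 5; a box is reduced to a torus by
reflection). If $f$ is bounded on each set $D\times[t_1,t_2]$ with $t_1>0$,
then the mild solution $u$ is H\"older continuous on each such set. If $f$ is
H\"older continuous on each such set, then $u$ is classical for $t>0$.

Take $u=e^{Kt}P$ and $f=e^{Kt}N(P)$. Since $P(t)\le e^{Kt}S_tP_0$, the first
statement shows that $P$ is H\"older continuous. Then $\Pi(s,P(t))$ is
H\"older continuous in $t$ because $M$ is bounded, and in $s$ because of
Eq.(\ref{hol}). So the second statement applies.

Condition (\ref{hol}) holds for H\"older continuous $M$, and by
Eq.(\ref{pay}) below also for the Ultimatum Game. In \cite{RR} only
boundedness of $M$ is mentioned, but this does not suffice for a classical
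solution. Take $D=[0,1]$ and $M(s,s')=\Theta(s-\frac12)$, with $\Theta$ the
Heaviside function. For $t>0$ we have $P(t)\ge e^{-Kt}S_tP_0>0$, so
$P_t-\sigma P_{ss}$ would have a jump at $s=\frac12$.

\section{The Ultimatum Game}

A strategy is now a pair $(x,y)\in[0,1]^2$, in which $x$ is the share a player
offers and $y$ the smallest share he accepts. The payoff function is
\begin{equation*}
M(x,y|x',y')=(1-x)\Theta(x-y')+x'\Theta(x'-y).
\end{equation*}
For a probability density $P$ we denote the distribution of the offers by
$H(x)$ and that of the thresholds by $V(y)$. The average offer is
$\xb=\int_0^1xH\dd x$. Let $-\zeta\approx-2.338$ be the largest zero of the
Airy function $\Ai$, and put
\begin{equation*}
\kappa=\frac{\Ai'(-\zeta)}{\int_{-\zeta}^\infty\Ai(z)\dd z}\approx0.550 .
\end{equation*}
The result of this section is the following.

\medskip\noindent
\textit{For every $\sigma>0$, Eq.(\ref{rep}) for the Ultimatum Game has a
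stationary probability density. Uniformly over all such densities,
\begin{equation}
\xb=\Big(\frac{\pi^2}{4\kappa}\Big)^{1/3}\sigma^{2/9}\,(1+o(1))
\qquad\text{as}\quad\sigma\to0 .  \label{main}
\end{equation}}

The idea is to calculate in two ways the average amount $\mu$ that a responder
loses by rejecting offers. The thresholds spread freely over $[0,\xb]$, which
makes $\mu$ approximately the eigenvalue $\pi^2\sigma/4\xb^2$. The offers form
an Airy profile of width $\sigma^{1/3}$, pressed against the end of this
interval, and a fraction of about $\kappa\sigma^{1/3}$ of them is rejected.
This makes $\mu$ approximately $\kappa\sigma^{1/3}\xb$. We now prove both
relations.

\subsection{Stationary solutions}

Introduce the functions
\begin{equation*}
T(x)=\int_x^1V\dd y,\qquad U(x)=x+(1-x)T(x),\qquad G(y)=\int_0^yxH\dd x,
\end{equation*}
all with values in $[0,1]$. Here $T(x)$ is the probability that the offer $x$
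is rejected. The payoff becomes
\begin{equation}
\Pi(x,y,P)=1+\xb-U(x)-G(y).  \label{pay}
\end{equation}
So $P$ is stationary if and only if it is an eigenfunction of
$-\sigma\Delta+U(x)+G(y)$ with reflecting boundary.

Recall that for a continuous potential $u$ on an interval or a square, the
lowest eigenvalue of $-\sigma\Delta+u$ with reflecting boundary is the minimum
of $\int(\sigma|\nabla\phi|^2+u\phi^2)/\int\phi^2$. This eigenvalue is simple,
its eigenfunction (the ground state) is positive, and no other eigenvalue has
a nonnegative eigenfunction (\cite{CH}, chapter VI). In our case the product
of the ground states for $U$ and $G$ is a positive eigenfunction. Therefore
the stationary densities are exactly the products $P=H(x)V(y)$ of positive
probability densities which satisfy
\begin{equation}
\sigma H''=(U-\lambda)H,\qquad\sigma V''=(G-\mu)V,  \label{stat}
\end{equation}
with $H'=V'=0$ at $0$ and $1$. The numbers $\lambda,\mu\in[0,1]$ are the
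lowest eigenvalues.

To obtain a solution, consider the pairs $(H,V)$ of probability densities with
Lipschitz constant at most $1/\sigma$. They form a compact convex subset of
$C[0,1]\times C[0,1]$. Map each pair to the normalised ground states for its
potentials $U$ and $G$. One integration of the eigenvalue equations shows that
the image lies in the same set. The map is continuous, because a uniform limit
of normalised ground states is a nonnegative normalised eigenfunction for the
limiting potential, and hence is its ground state. By Schauder's theorem there
is a fixed point.

\subsection{Inequalities for all mutation rates}

Take any stationary solution and let $r=\int_0^1TH\dd x$ be the fraction of
rejected offers. Integrating Eqs.(\ref{stat}) gives $\lambda=\int UH$ and
$\mu=\int GV$, so that, after an integration by parts,
\begin{equation}
\mu=\int_0^1xTH\dd x\le\xb\,r,\qquad\lambda=\xb+r-\mu .  \label{id}
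\end{equation}
The inequality holds because $(x-\xb)(T(x)-T(\xb))\le0$. Since $U\ge x$ and
$U\ge T$, we also have $\xb\le\lambda$ and $r\le\lambda$. The function $G$ is
increasing, so the test function $\cos(\pi y/2b)$ on $[0,b]$, extended by
zero, gives
\begin{equation}
\mu\le G(b)+\frac{\pi^2\sigma}{4b^2}\qquad(0<b\le1).  \label{muup}
\end{equation}

Next we consider the shape of $V$. For $y<1$ let $W(y)$ be the average of
$G-\mu$ over $[y,1]$ with weight $V$. Then $W$ is increasing, $W\ge G-\mu$ and
$W(0)=0$. Integration of Eq.(\ref{stat}) gives $-\sigma V'=WT\ge0$. Hence $V$
is decreasing, $V(0)\ge1$, and
\begin{equation}
1-V(0)x\le T(x)\le1-x .  \label{T}
\end{equation}
It follows that $U$ is convex, as $U''=2V-(1-x)V'>0$, and the constant test
function gives $\lambda\le\int_0^1U\dd x\le5/6$. Moreover,
\begin{equation*}
\sigma V(y)^2\ge-2\sigma\int_y^1VV'\dd y'=2\int_y^1WTV\dd y'\ge W(y)T(y)^2 .
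\end{equation*}
For $\rho=V/T=-(\log T)'$ this means that
\begin{equation}
\rho'=\rho^2-W/\sigma\ge0\qquad\text{and}\qquad G\le\mu+\sigma\rho^2 .
\label{rho}
\end{equation}

Now put $k=2+\sqrt{\mu/\sigma}$, so that $\pi/2k<1$ and $V''+k^2V\ge0$. On
$[0,\pi/2k]$ the function $V'\cos ky+kV\sin ky$ starts at zero and increases.
Hence $V(y)/\cos ky$ increases and $V(y)\ge V(0)\cos ky$. By integration,
\begin{equation}
kT(y)\ge V(0)(1-\sin ky)\qquad(0\le y\le\pi/2k).  \label{cos}
\end{equation}
In particular $V(0)\le k$, so $1-T(x)\le kx$. Integrating this against $H$ and
using $\mu\le\xb r\le\lambda^2$, we obtain
\begin{equation}
\tfrac16\le1-r\le k\xb\le2\lambda+\lambda^2/\sqrt\sigma .  \label{low}
\end{equation}

Finally we estimate the tails of $H$. Write
\begin{equation*}
\eps=\sigma^{1/3},\qquad F(x)=\int_0^xH\dd x'.
\end{equation*}
If $U-\lambda\ge\eps$ on $[0,b]$, then integration of Eq.(\ref{stat}) gives
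$F''\ge F/\eps^2$ there. Multiplying by $F'$ and integrating once more yields
$F'\ge F/\eps$. Therefore
\begin{equation}
U-\lambda\ge\eps\ \text{ on }[0,b]\quad\Longrightarrow\quad
F(x)\le e^{-(b-x)/\eps}\ \text{ on }[0,b].  \label{left}
\end{equation}
Because $U\ge x$, the same argument started from $x=1$ always gives
\begin{equation}
1-F(x)\le e^{1-(x-\lambda)/\eps}\qquad(\lambda+\eps\le x\le1).  \label{right}
\end{equation}

\subsection{Separation of offers and thresholds}

From here on we take an arbitrary sequence $\sigma\to0$ and an arbitrary
stationary solution for each term. It suffices to prove Eq.(\ref{main}) along
this sequence. Inequalities are meant for sufficiently small $\sigma$, and
$f\sim g$ means $f/g\to1$.

Define $a\in(0,1)$ by
\begin{equation*}
T(a)=\sigma,
\end{equation*}
so that almost all thresholds lie below $a$. We will show that very few offers
lie appreciably below $a$.

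On $[a,a+\eps]$ we have $U\le a+2\eps$. The test function
$\sin(\pi(x-a)/\eps)$ on this interval gives $\lambda\le a+12\eps$, an
inequality which is trivial if $a+\eps>1$. By Eq.(\ref{low}),
$\lambda\ge\sigma^{1/4}/3$. With $L=\log(1/\sigma)$ it follows that
\begin{equation}
a\ge\sigma^{1/4}/4,\qquad\text{so that}\qquad
\eps L^j/a\to0\quad\text{for every }j .  \label{scale}
\end{equation}

Since $\rho$ is increasing and $\int_0^a\rho\dd y=L$, we have
$\rho(y)\le L/(a-y)$ for $y<a$. We use this at two points. At $y=0$ it says
that $V(0)\le L/a$. By Eq.(\ref{T}) we then have
$U\ge T\ge11/12\ge\lambda+\eps$ on $[0,a/(12L)]$, and Eqs.(\ref{left}) and
(\ref{scale}) give $F(a/(24L))\to0$. At $y=a-\eps/L$ it gives, by
Eq.(\ref{rho}), $G(y)\le\mu+\eps L^4$. Here $\mu\le4\eps$, by Eq.(\ref{muup})
with $b=\eps$ and $G(\eps)\le\eps$. From the definition of $G$ we conclude
that
\begin{equation}
\delta\equiv F(a-\eps/L)\le F\Big(\frac{a}{24L}\Big)
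+\frac{24L}{a}\,\eps\,(4+L^4)\to0 .  \label{sep}
\end{equation}
If $\lambda<a-3\eps$, Eq.(\ref{right}) would give $1-\delta\le1/e$. Therefore
\begin{equation}
-3\le\Lambda\equiv(\lambda-a)/\eps\le12 ,  \label{Lam}
\end{equation}
and in particular $a\le5/6+3\eps$.

\subsection{The distribution of the offers}

Put $h(z)=\eps H(a+\eps z)$. This is a probability density on an interval
which in the limit fills the real line. It satisfies
\begin{equation*}
h''=qh,\qquad q(z)=(U(a+\eps z)-\lambda)/\eps .
\end{equation*}
The function $q$ is convex, $q\ge z-\Lambda$ everywhere, and
$q\le z-\Lambda+\eps^2$ for $z\ge0$. By Eqs.(\ref{right}) and (\ref{Lam}), the
mass of $h$ to the right of $z$ is at most $e^{13-z}$.

The boundary condition gives $h'(z)=-\int_z qh$, where the integral extends to
the right endpoint. Hence $h'(0)$ remains bounded, and $h'(z)\le13$ for all
$z\ge-1$. By Eq.(\ref{sep}), the interval $[-1/L-\sqrt\delta,-1/L]$ contains a
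point where $h\le\sqrt\delta$. So $h\le14\sqrt\delta+13/L$ on $[-1/L,0]$, and
\begin{equation}
h(0)\to0,\qquad F(a)\to0 .  \label{wall}
\end{equation}

Take a subsequence along which $\Lambda\to\Lambda_0$ and $h'(0)$ converges. By
continuous dependence for linear differential equations, $h$ converges locally
in $C^1$ on $[0,\infty)$ to a solution of
\begin{equation*}
h_0''=(z-\Lambda_0)h_0,\qquad h_0(0)=0 .
\end{equation*}
By Eq.(\ref{wall}) and the bound on the right tail, $h_0$ is a probability
density on $[0,\infty)$. Being integrable, it is a multiple of
$\Ai(z-\Lambda_0)$. As it vanishes at $0$ and does not change sign afterwards,
$\Lambda_0=\zeta$, and the normalisation gives $h_0'(0)=\kappa$. The limit does
not depend on the subsequence, so along the whole sequence
$\Lambda\to\zeta$, $h'(0)\to\kappa$ and $h\to h_0$.

We also need a bound on the left tail. Note that $q(0)\to-\zeta<0$. If
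$q(-1)<1$, then $q<1$ on $[-1,0]$ by convexity, so $h'\ge h'(0)-F(a)$ on this
interval. This would give
\begin{equation*}
0<h(-1)\le h(0)-h'(0)+F(a)=-\kappa+o(1),
\end{equation*}
which is impossible. So $q(-1)\ge1$, and by convexity $q\ge1$ for all
$z\le-1$. Eq.(\ref{left}) now gives
\begin{equation}
F(a-\eps z)\le e^{1-z}\qquad(1\le z\le a/\eps).  \label{tail}
\end{equation}
Both tails of $h$ are thus uniformly exponentially small, and its mass on
$z<0$ tends to zero. We may therefore pass to the limit in the first moment:
\begin{equation}
\frac{\lambda-\xb}{\eps}=\int(\Lambda-z)h\dd z\to
\int_0^\infty(\zeta-z)h_0\dd z=-\int_0^\infty h_0''\dd z=\kappa .
\label{mom}
\end{equation}
In particular $\xb=a+O(\eps)$, so $\xb\sim a$ by Eq.(\ref{scale}).

\subsection{The average offer}

Take $b=a-\eps(1+2L)$. Then $b\sim a\sim\xb$, and $G(b)\le F(b)\le\sigma^2$ by
Eq.(\ref{tail}). So Eq.(\ref{muup}) gives
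\begin{equation}
\mu\le(1+o(1))\frac{\pi^2\sigma}{4\xb^2}.  \label{mu1}
\end{equation}
By Eq.(\ref{scale}) this is $O(\sigma^{1/2})=o(\eps)$. From Eqs.(\ref{id}) and
(\ref{mom}) we then find $r=\lambda-\xb+\mu\sim\kappa\eps$. Restricting the
integral in Eq.(\ref{id}) to $x\ge b$ shows that
$b(r-\sigma^2)\le\mu\le\xb r$, and therefore
\begin{equation}
\mu\sim\kappa\,\eps\,\xb .  \label{mu2}
\end{equation}

It remains to reverse the inequality (\ref{mu1}). Together with
Eq.(\ref{mu2}) it shows that $\xb\to0$, so $a\to0$. Whenever $ka\le\pi/2$,
Eq.(\ref{cos}) at $y=a$ gives
\begin{equation*}
1-\sin ka\le k\sigma\le2\sigma+\sqrt\sigma .
\end{equation*}
So in all cases $ka\ge\pi/2-o(1)$. Since $ka=2a+a\sqrt{\mu/\sigma}$ and
$a\sim\xb$, this is the reverse of Eq.(\ref{mu1}). We arrive at
\begin{equation*}
\kappa\,\sigma^{1/3}\,\xb\sim\mu\sim\frac{\pi^2\sigma}{4\xb^2},
\end{equation*}
which proves Eq.(\ref{main}).

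\section{Conclusions}

For a bounded payoff function, Eq.(\ref{rep}) can be written as an averaging
of probability densities, and its existence theory then takes a single
contraction.

For the stationary solutions of the Ultimatum Game we found two different
scales as $\sigma\to0$. The spread of the offers and the fraction of
rejections are of order $\sigma^{1/3}$. The average offer has the larger order
$\sigma^{2/9}$. It therefore does not come from the tail of a distribution
peaked at zero: almost all proposers offer nearly this amount.

The limiting exponent $2/9=0.222\ldots$ is slightly smaller than the value
$0.23$ fitted in \cite{RR}, and the constant $1.649$ is to be compared with
the fitted $1.64$. At $\sigma=10^{-3}$ the leading term of Eq.(\ref{main}) is
$0.355$, against the computed value $0.3172$. We have given no error bound, so
values at a fixed $\sigma$ still rest on the computations.

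Eq.(\ref{main}) holds for every stationary solution, and so does not depend on
their uniqueness. That uniqueness, and the convergence of time-dependent
solutions on a time-scale $1/\sigma$, were observed numerically in \cite{RR}
and remain to be proved.

\end{document}
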